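# How Close Is the Peak of the Test Error to a Change Point?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change in a regression function can be located by training a model on a moving window of $n$ observations, testing it on the next $n$, and reporting the time at which the test error peaks. For neural networks, the available guarantee is an error of order $n$. We ask how close the peak really is, and whether better prediction brings it closer. For size-penalized ReLU networks and compositional Hölder models with estimation rate $\phi_n$, the error is at most $\sqrt n+n\phi_n$ up to logarithms. When a sufficiently smooth signal emerges from pure noise, the rescaled error follows the arcsine law. The main result covers every learner that ignores the order of its training window. If the input is high dimensional and the learner has excess risk $\phi$, then its peak cannot be guaranteed, with polynomially small failure probability, to lie within
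$$c\,\min\{\sqrt{n\log n},\ \phi^{-2}\log n\}$$
of the change. This bound is attained up to a constant in sparse linear models. Better prediction therefore forces worse localization, and penalized networks are optimal up to logarithms among equally accurate learners of this kind when $\phi_n\le n^{-1/2}$.

## 1. Introduction

Offline change point analysis seeks the times at which the mechanism behind a recorded data sequence changed. For parametric models the attainable accuracy is well understood; see [1] for mean shifts and [2] for sparse regression. Moving windows need not spoil this accuracy. The peak of the moving sum statistic in [3] lies within $O_P(1)$ of a mean shift of fixed size, although the window grows.

Recent methods replace the parametric fit by a flexible learner. The paper [4] localizes distributional changes with random forests and a two-step search. The paper [5] minimizes a cross-fitted loss over segmentations and shows that consistency is driven by predictive accuracy. In the online setting, [6] monitors the residuals of a network that is held fixed between scheduled updates.

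Geng and Michailidis [7] proposed a more direct procedure. A network is refitted on the latest $n$ observations at every time $t$, its error $E(t)$ on the next $n$ observations is recorded, and the maximizer of $E$ is reported. They state a localization bound of order $n$, assuming that the squared size of the change exceeds four times the total noise variance. However, the whole bump of $E$ has width only $2n$. This leaves open where in the bump the peak lies and how its position depends on the learner. The results of [3] and [5] might suggest that an accurate learner gives a sharp peak. In high dimension the opposite holds. To our knowledge this question has not been studied.

The contributions are as follows.

I. For penalized networks, Theorem 4.1 reduces the bound from $n$ to $\sqrt n+n\phi_n$ up to logarithms, for one or many change points. The change need not exceed the noise level.

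II. Theorem 4.2 gives an arcsine limit law for the peak when the regression function is zero before the change.

III. Theorem 4.3 proves a trade-off between prediction and localization for all learners that ignore the order of their window. It assumes no stability or optimization property.

IV. Theorem 4.4 attains this trade-off up to a constant factor.

Two ingredients come from other areas. Błasiok et al. [8] showed that the residual of a size-penalized network is nearly uncorrelated with every small network. We apply their perturbation argument at all dyadic sizes to obtain a plug-in property in the spirit of [9]. The lower bound uses the fact that a short message is informative about few coordinates, which underlies the communication bounds in [10], [11]. Here it is extended to the path of a statistic over overlapping windows and combined with a potential argument.

Section 2 formulates the problem, Section 3 gives the algorithm, and Section 4 states the results. Section 5 discusses their scope. Proofs are in Section 6, and definitions and lemmas are in the Supplement.

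## 2. Problem Formulation

We observe $Z_i=(X_i,Y_i)\in[0,1]^p\times\mathbb R$ with
$$Y_i=f_j(X_i)+\epsilon_i,\qquad \tau_{j-1}<i\le\tau_j,$$
where $0=\tau_0<\tau_1<\dots<\tau_{N+1}=T_{sum}$. The norm $\|\cdot\|$ and inner product are those of $L^2$ under the law of $X$. The signals are $M_j=\|f_{j+1}-f_j\|^2>0$, and $M_*=\min_jM_j$. When $N=1$ we write $\tau$ and $M$.

A *symmetric learner* $\mathcal A$ maps an unordered set of $n$ observations measurably to a function bounded by a constant $F$. It may be randomized, with one seed shared by all windows or with independent seeds for distinct windows. Examples are least squares over any network class, and gradient training from a fresh initialization on shuffled data, with the output clipped.

**Criterion function:** The training and test windows both have length $n$, which is $T_0$ in [7]. For $n\le t\le T_{sum}-n$, put
$$W_t=\{Z_{t-n+1},\dots,Z_t\},\qquad \hat f_t=\mathcal A(W_t),\qquad E(t)=\sum_{i=t+1}^{t+n}\big(Y_i-\hat f_t(X_i)\big)^2 .$$

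Let $\mathcal F_s$ be the class of ReLU networks with at most $s$ nonzero parameters defined in Section 7.2, and let $[g]$ denote $g$ clipped to $[-F,F]$. Write $\mathbb P_n$ for the average over the training window. The *penalized network* is $\hat f=[\hat g]$, where
$$(\hat s,\hat g)\in\arg\min_{0\le s\le n,\ g\in\mathcal F_s}\ \mathbb P_n(Y-[g])^2+\lambda s,\qquad \lambda=\frac{\log^3n}{n}. \tag{1}$$
Ties are broken without reference to the order of the window.

## 3. Detection Algorithm

**Annotations and assumptions:** A statement holds *with high probability* if, for every fixed $B$, it fails with probability at most $n^{-B}$ for large $n$. Its constants may depend on $B$ and on the fixed parameters below.

**Assumption 3.1.** The inputs are i.i.d. The errors are i.i.d. and independent of the inputs. Their law is *admissible*: it has a density, mean zero, and $\mathbb Ee^{|\epsilon|/4}\le2$. Their variance is denoted by $\sigma^2$.

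The number 4 only fixes a scale. The learner does not know the noise law.

**Assumption 3.2.** We have $\tau_{j+1}-\tau_j\ge4n$ for $0\le j\le N$, and $p,T_{sum}\le n^\kappa$ for a fixed $\kappa$.

The two windows at any time then contain at most one change.

**Assumption 3.3.** Each $f_j$ belongs to the class $\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$ of Section 7.1, and $F\ge K+2$. All class parameters except $d_0=p$ are fixed.

The estimation rate of this class is $\phi_n=n^{-2/(2+\alpha)}$, with $\alpha$ defined in Section 7.1. For a $\beta$-Hölder function of $d$ variables, $\alpha=d/\beta$.

### 3.1 Single change point

The estimator is any maximizer $\hat\tau$ of $E$.

To see the difficulty, take $f_1=0$ and $t=\tau+k$. The average regression function in the training window is $(k/n)f_2$, which is hard to distinguish from zero until $k$ reaches about $\sqrt n$. A learner that suppresses noise well does not react during this period. Meanwhile $E$ moves like a random walk, because observations enter and leave the test window. The peak is then the maximizer of this walk.

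### 3.2 Multiple change points

We extract peaks greedily, in place of the left-to-right scan of [7].

**Algorithm 1.** The input is the curve $E$ and a threshold $\pi$.

1. Set $\mathcal I=\{t:E(t)-\min E\ge\pi\}$.
2. While $\mathcal I$ is nonempty, record a maximizer $t^*$ of $E$ over $\mathcal I$ and delete $[t^*-2n,t^*+2n]$ from $\mathcal I$.
3. Output the recorded points in increasing order as $\hat\tau_1,\dots,\hat\tau_{\hat N}$.

### 3.3 Selection of the window size and detection threshold

Define
$$R_n=\sqrt n\log^3n+n\phi_n\log^5n .$$
The window must satisfy Assumption 3.2 and be long enough that $nM_*$ exceeds a constant multiple of $R_n$. We take $\pi=nM_*/2$.

## 4. Theoretical Analysis

Let $\psi(u)=1+u$ on $[-1,0]$, $\psi(u)=(1-u)^2$ on $[0,1]$, and $\psi=0$ elsewhere.

**Theorem 4.1.** Under Assumptions 3.1–3.3, the penalized network satisfies, with high probability,
$$\max_t\Big|E(t)-n\sigma^2-n\sum_{j=1}^NM_j\,\psi\Big(\frac{t-\tau_j}{n}\Big)\Big|\le CR_n. \tag{2}$$
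On this event, $M|\hat\tau-\tau|\le2CR_n$ when $N=1$. If $nM_*>4CR_n$, Algorithm 1 gives $\hat N=N$ and $M_j|\hat\tau_j-\tau_j|\le2CR_n$ for all $j$.

A risk bound alone would give $n\sqrt{\phi_n}$ in (2), up to logarithms. For $\alpha=2$ this is $n^{3/4}$, whereas the theorem gives $n^{1/2}$. The next result shows that the square root is the actual scale.

**Theorem 4.2.** In the setting of Theorem 4.1, let $N=1$, $f_1=0$ and $\alpha\le2$. Keep $p$, $f_2$ and the laws of $X$ and $\epsilon$ fixed. There is a deterministic sequence with $c\sqrt n\log^{3/2}n\le\ell_n\le C\sqrt n\log^2n$ such that
$$\Pr\big(\hat\tau-\tau\le x\ell_n\big)\to\frac2\pi\arcsin\sqrt x,\qquad 0\le x\le1 .$$

In particular, the peak is late with probability tending to one. We next ask whether another learner can do better. Put
$$\rho_n(\phi)=\min\{\sqrt{n\log n},\ \phi^{-2}\log n\},\qquad \Delta_j(x)=2x_j-1\quad(1\le j\le p).$$

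**Theorem 4.3.** There are absolute constants $c,A>0$ such that the following holds for $n\ge n_0(F)$. Let Assumptions 3.1 and 3.2 hold with $N=1$, with $X$ uniform on $[0,1]^p$, and with $p\ge n^A$. Let $f_1$ be any function bounded by $F$, and let $0<\phi\le\log^{-3}n$. Suppose that a symmetric learner satisfies, for every admissible noise law,
$$\Pr\big(\|\mathcal A(W)-f_1\|^2>\phi\big)\le n^{-A} \tag{3}$$
when $W$ consists of $n$ observations from $f_1$.

(i) For some admissible noise law and some $j$, the change to $f_2=f_1+\Delta_j$ has
$$\Pr\big(|\hat\tau-\tau|>c\,\rho_n(\phi)\big)>n^{-A}.$$

(ii) Suppose also that $\phi\le n^{-3/4}$. Take standard Laplace noise and $f_2=f_1+\Delta_J$, with $J$ uniform on $\{1,\dots,p\}$. Then $\Pr(|\hat\tau-\tau|\le r_n)\to0$ for every $r_n=o(\sqrt{n\log n})$.

These changes are linear, involve one coordinate, and have the fixed size $M=1/3$.

The idea of the proof is that a symmetric learner cannot tell the first observations after the change from observations with extra noise. A sharp peak would force its error to fall whenever noise is added to its training data. Noise can be added repeatedly, but the excess risk has only $\phi$ to lose.

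**Theorem 4.4.** Let Assumptions 3.1 and 3.2 hold with $N=1$ and $X$ uniform. Suppose that $f_1$ and $f_2$ are linear combinations of at most $s_0$ of the functions $\sqrt3\Delta_j$, with coefficients in $[-1,1]$, and that $M\ge M_0>0$. Fix $s_0$, $M_0$ and $B$, and take $F$ large enough. For $n^{-1}\log n\le\phi\le\log^{-3}n$ and large $n$, there is a symmetric learner, not depending on $f_1$, $f_2$ or the noise law, with the following property. With probability at least $1-n^{-B}$, its squared $L^2$ error is at most $C\phi$ on every window without a change, and
$$|\hat\tau-\tau|\le C\rho_n(\phi).$$

### 4.1 Remarks

The instances of Theorem 4.3 with $f_1=0$ belong to the model of Theorem 4.4. Hence, for $n^A\le p\le n^\kappa$ and $Cn^{-1}\log n\le\phi\le\log^{-3}n$, the best localization guarantee at failure probability $n^{-A}$ has exact order $\rho_n(\phi)$ in that model. Its two regimes meet at $\phi=(\log n/n)^{1/4}$. The guarantees in [7] are also stated with polynomially or exponentially small failure probabilities.

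The penalized network satisfies (3) with $\phi=C\phi_n\log^4n$, by (4) below. The same argument applies to the unpenalized sparse least squares network of [7], [12] with depth of order $\log n$. For $\alpha<6$, these and all equally accurate symmetric learners are subject to the lower bound $c\sqrt{n\log n}$. For $\alpha\le2$, Theorem 4.1 matches it up to logarithms.

The obstruction concerns the peak and not the data. If one network trained before the change is frozen, its individual losses on later observations are conditionally independent, and their mean jumps by about $M$ at $\tau$. This is a univariate mean shift problem of the kind studied in [1].

## 5. Conclusion and Discussion

In high dimension, the peak of the moving test error has a resolution limit of about the square root of the window length. Penalized networks reach this limit for sufficiently smooth models. A symmetric learner can pass it, at the confidence level considered here, only by accepting excess risk of order at least $n^{-1/4}$. The peak is therefore best used as a preliminary estimate, followed by a step that uses the order of the observations.

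The results assume independent observations and a scalar response. Theorems 4.1 and 4.2 concern a global minimizer of (1). The constant $A$ is large and has not been optimized, and no numerical experiments are reported. For $\alpha>2$, a gap remains between the upper bound for networks and the lower bound. Training that starts from the previous window's weights is not symmetric, and whether it can pass the limit remains open.

## 6. Proof

Union bounds below involve polynomially many events. We write $S(t)=\sum_{i=t+1}^{t+n}Y_i^2$ and $t_\pm=\max(\pm t,0)$.

### 6.1 Proof of Theorem 4.1

Fix $t$. Relabel the regression functions occurring in its two windows as $f_1,f_2$, taking them equal if there is no change. Let $\Delta=f_2-f_1$, and let $\theta$ be the fraction of training observations from $f_2$. The average regression function of the training window is $\bar f=f_1+\theta\Delta$.

**Step 1: risk.** Let $m_*$ be the largest power of two with $m_*\lambda\log n\le m_*^{-2/\alpha}$. Put $\bar\phi=m_*^{-2/\alpha}$, so that $\bar\phi\le C\phi_n\log^4n$.

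By Lemma 7.1(a) and (12), some network of size $Cm_*\log n$ is within $C\bar\phi^{1/2}$ of $\bar f$ in supremum norm. For fixed $f$, the mean of $\mathbb P_n\{(Y-f)^2-(Y-\bar f)^2\}$ is $\|f-\bar f\|^2$. Comparing the minimizer in (1) with this network and applying Lemma 7.3 gives
$$\|\hat f-\bar f\|^2+\mathbb P_n(\hat f-\bar f)^2+\lambda\hat s\le C\bar\phi . \tag{4}$$

**Step 2: error in the direction of the change.** Let $u\in\mathcal F_k$ with $k\le Cm_*\log n$ and $\|u\|_\infty\le b$. Let $0<\eta\le\min(1,1/b)$. Since $\hat s+k=o(n)$, both networks $\hat g\pm\eta u$ compete in (1).

We have $[\hat g\pm\eta u]-\hat f=\pm\eta uw_\pm$, where $0\le w_\pm\le1$ and $w_\pm=1$ on $\{|\hat f|\le F-1\}$. Outside this set $|\hat f-\bar f|\ge1$, so by (4) at most a fraction $C\bar\phi$ of the training points lie there. All residuals are $O(\log n)$ with high probability. Expanding the square in (1) therefore gives
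$$|\mathbb P_n(Y-\hat f)u|\le\frac{\lambda k}{2\eta}+\frac{\eta b^2}2+Cb\bar\phi\log n. \tag{5}$$

For $m=1,2,4,\dots,m_*$, choose $h_m\in\mathcal F_{Cm\log n}$ with $\|h_m-\Delta\|_\infty\le Cm^{-1/\alpha}$, and set $h_{1/2}=0$. Apply (5) with
$$u=h_m-h_{m/2},\qquad b=Cm^{-1/\alpha},\qquad \eta=m^{1/\alpha}\sqrt{m\lambda\log n}.$$
Here $\eta\le1$ and $\eta b\le C\bar\phi^{1/2}\le1$. The first two terms in (5) are at most $Cm^{1/2-1/\alpha}\sqrt{\lambda\log n}$. This is monotone in $m$, hence at most $C(\sqrt{\lambda\log n}+\bar\phi)$. Summing over $m$, with $h=h_{m_*}$, gives $|\mathbb P_n(Y-\hat f)h|\le CR_n/n$.

Let $\bar{\mathbb P}$ denote the expectation of $\mathbb P_n$, with the integrand held fixed. Then
$$\langle\bar f-\hat f,\Delta\rangle=\langle\bar f-\hat f,\Delta-h\rangle+\mathbb P_n(Y-\hat f)h-\mathbb P_n(Y-\bar f)h+(\mathbb P_n-\bar{\mathbb P})(\hat f-\bar f)h .$$
The first and last terms are $O(\bar\phi)$ by (4) and Lemma 7.3. The third has mean zero and is $O(\sqrt{\log n/n})$. Thus
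$$|\langle\hat f-\bar f,\Delta\rangle|\le CR_n/n. \tag{6}$$

**Step 3: the curve.** Given $\hat f_t$, Lemma 7.2(b) places $E(t)$ within $C\sqrt{n\log n}$ of its conditional mean. Put $u=(t-\tau)/n$. This mean, minus $n\sigma^2$, equals
$$n\|\hat f-f_1\|^2+n(1+u)\big(M-2\langle\hat f-f_1,\Delta\rangle\big)\qquad\text{for }-1\le u\le0,$$
$$n\|\hat f-\bar f-(1-u)\Delta\|^2\qquad\text{for }0\le u\le1 .$$
Away from changes it equals $n\|\hat f-\bar f\|^2$. Now (4) and (6) give (2).

Since $1-\psi(u)\ge\min(|u|,1)$, the single change bound follows when $nM>2CR_n$. If $nM\le2CR_n$, the curve need not have a visible peak, and that bound is to be read with $|\hat\tau-\tau|$ truncated at $n$.

For Algorithm 1, (2) gives $|\min E-n\sigma^2|\le CR_n$. So $\mathcal I$ contains every $\tau_j$ and is contained in $\bigcup_j(\tau_j-n,\tau_j+n)$. By Assumption 3.2, each deletion removes one of these intervals and meets no other. The point recorded in the $j$th interval satisfies $E(\hat\tau_j)\ge E(\tau_j)$, which gives the claimed bound. ∎

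### 6.2 Proof of Theorem 4.2

Put $\ell_n=n\theta_n$, where
$$\theta_n=\inf\Big\{\frac{\|f\|^2+\lambda s}{2\langle f,f_2\rangle}:\ 1\le s\le n,\ f=[g],\ g\in\mathcal F_s,\ \langle f,f_2\rangle>0\Big\}.$$
Cauchy–Schwarz gives $\theta_n\ge\sqrt{\lambda/M}$. Taking $f=\sqrt{\lambda\log n}\,h_m$ for a large fixed $m$ gives $\theta_n\le C\sqrt{\lambda\log n}$.

Since $M$ is fixed, Theorem 4.1 lets us restrict attention to $|t-\tau|\le CR_n=n^{1/2+o(1)}$. Let $\theta=(t-\tau)_+/n$. By Lemma 7.3 with $f^\circ=0$, the criterion in (1) minus its value at $s=0$ equals
$$(1+o(1))(\|f\|^2+\lambda s)-2\theta\langle f,f_2\rangle,$$
uniformly in $t$, $s\ge1$ and $f$. Fix $\varepsilon>0$. It follows that $\hat s=0$ when $\theta\le(1-\varepsilon)\theta_n$, and that $\hat s\ge1$ when $\theta\ge(1+\varepsilon)\theta_n$. If $\hat s=0$, then $E(t)=S(t)$.

If $\hat s\ge1$, then $\|\hat f\|^2+\lambda\le3\theta\langle\hat f,f_2\rangle$. Hence $\|\hat f\|\le3\theta\sqrt M$, and
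$$n\big(2\langle\hat f,f_2\rangle-\|\hat f\|^2\big)\ge\frac{n\lambda}{3\theta}\ge n^{0.4}.$$
Lemma 7.2 gives $E(t)\le S(t)-n^{0.4}+O(n^{0.1})$ and $S(t)-S(\tau)=O(n^{0.3})$. Thus $E(t)<E(\tau)$, and such a time is not the peak.

Consequently $\hat\tau$ maximizes $S$ over a subset of the restricted range that includes all times up to $\tau+(1-\varepsilon)\ell_n$ and none after $\tau+(1+\varepsilon)\ell_n$. To the left of $\tau$, the process $S-S(\tau)$ is a random walk with drift $-M$, so its maximum is $O_P(1)$. To the right,
$$S(\tau+k)-S(\tau)=\sum_{i=1}^k\big(Y_{\tau+n+i}^2-Y_{\tau+i}^2\big)$$
is a centered random walk with finite positive step variance. By Donsker's theorem, its maximizer on $[0,(1+\varepsilon)\ell_n]$, divided by $\ell_n$, converges to the maximizer of Brownian motion on $[0,1+\varepsilon]$. The latter has Lévy's arcsine law on that interval. Letting $\varepsilon\to0$ finishes the proof. ∎

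### 6.3 Proof of Theorem 4.3

Subtracting $f_1(X)$ from responses and predictions preserves symmetry and leaves $E$ unchanged. We may therefore take $f_1=0$, with predictions bounded by $2F$. Shift time so that $\tau=0$.

Take $c=10^{-4}$ and put
$$r=\lfloor c\rho_n(\phi)\rfloor,\qquad D=\sqrt{r\log n},\qquad \delta=12r/n,\qquad m_0=\lfloor1/\delta\rfloor .$$
For large $n$ we have $r\ge\log^6n$. An event is *negligible* if its probability is smaller than every power of $1/n$. We use Lemma 7.2(a) with $x=\log^2n$, for which
$$\sqrt{r\phi x}+x=o(D). \tag{7}$$

Let $\mu$ be uniform on $[-1,1]$ and let $\nu_0$ be standard Laplace. Define
$$\nu_{m+1}=(1-\delta)\nu_m+\delta\,\nu_m*\mu .$$
Each $\nu_m$ is a mixture of translates of $\nu_0$, so its log density is 1-Lipschitz. For $m\le m_0+1$ it is symmetric about zero and satisfies
$$\mathbb Ee^{\epsilon/2}=\tfrac43\{1+\delta(2\sinh\tfrac12-1)\}^m\le\tfrac32 .$$
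Hence $\mathbb Ee^{|\epsilon|/4}\le\sqrt3$, and $\nu_m$ is admissible.

For a given $\nu=\nu_m$, let $P$ be the law of an observation before the change, and let $Q_j$ be its law after a change to $\Delta_j$. Let $Q_0$ be the law under which $X$ is uniform and $Y\sim\nu*\mu$ is independent of $X$. Thus $Q_0$ represents extra noise with no signal. Note that $dQ_j/dP\le e$.

Suppose that (i) is false. Then $\Pr(|\hat\tau|>r)\le n^{-A}$ for all these noise laws and all $j\ge1$.

**Step 1: a sharp peak forces a drop in the learner's error.** Fix $m$ and $j\ge1$. The test windows for $-r\le t\le2r$ share the $n-3r$ observations indexed by $(2r,n-r]$. Add $3r$ new independent draws from $Q_j$, and call the resulting sample $(X_i',Y_i')_{i\le n}$. It is independent of all the corresponding training windows. Define
$$\Psi(f)=\sum_{i=1}^n\{f(X_i')^2-2Y_i'f(X_i')\}.$$

By (3), Lemma 7.4 and Cauchy–Schwarz, $\Pr(\|\hat f_t\|^2>\phi)\le n^{(1-A)/2}$ for each such $t$. The actual test window and the primed sample differ in $3r$ observations, and $t_-$ of the actual ones precede the change. Condition on $\hat f_t$ and use (7). Outside an event of probability $n^{2-A/2}$, all these times satisfy $\|\hat f_t\|^2\le\phi$ and
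$$\big|E(t)-S(t)-\Psi(\hat f_t)-2t_-\langle\hat f_t,\Delta_j\rangle\big|\le D. \tag{8}$$
In particular $2|\langle\hat f_t,\Delta_j\rangle|\le1/3$.

Let
$$G=\sum_{i=n+r+1}^{n+2r}(Y_i^2-\mathbb EY_i^2).$$
For $|t|\le r$, the variable $S(2r)-S(t)-G$ has mean $t_-/3$. It involves at most $5r$ observations, none of which occurs in $G$. By Lemma 7.2(b), there is an absolute constant $C_1$ such that
$$\mathcal C=\{S(2r)-S(t)-G\ge t_-/3-C_1D\ \text{ for all }|t|\le r\}$$
has probability at least $1-n^{-20}$.

There is also an absolute constant $C_2$ with $\Pr(G\ge(C_1+5)D)\ge n^{-C_2}$. To see this, cut $G$ into $\lceil C\log n\rceil$ nearly equal blocks. The Laplace component gives $\operatorname{Var}(Y_i^2)\ge20$, and the sixth moments of $Y_i$ are uniformly bounded. By Berry–Esseen, each block exceeds the square root of its length with probability at least $1/3$. If all blocks do so and $C$ is large enough, then $G\ge(C_1+5)D$.

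Let
$$\mathcal B=\Big\{\Psi(\hat f_{2r})>\max_{|t|\le r}\Psi(\hat f_t)-3D\Big\}.$$
If $\mathcal B$, $\mathcal C$, (8) and $G\ge(C_1+5)D$ all hold, then $E(2r)>E(t)$ for every $|t|\le r$, so $|\hat\tau|>r$. The event $\mathcal B\cap\mathcal C$ is independent of $G$. Therefore
$$\Pr(\mathcal B\cap\mathcal C)\,n^{-C_2}\le n^{-A}+n^{2-A/2}.$$
Neither $C_1$ nor $C_2$ depends on $A$. Choosing $A\ge50$ large enough gives $\Pr(\mathcal B)\le2n^{-20}$.

**Step 2: the same drop occurs when only noise is added.** Round the predictions $\hat f_t(X_i')$ to multiples of $n^{-2}$. Outside a negligible event, this changes each $\Psi(\hat f_t)$ by at most one.

Condition on the seeds and on the inputs and errors of the primed sample. Their law does not depend on $j$. The table of rounded predictions has at most $\exp(Cn^2\log n)$ possible values, and its row $t$ is a symmetric function of $W_t$. For each $j$, it determines the rounded values of $\Psi$.

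By Lemma 7.5, replacing the law of $Z_1,\dots,Z_{2r}$ by $Q_0$ changes the law of the table by at most $n^3/\sqrt p\le n^{-20}$ in total variation, on average over $j$. We obtain the following statement. If $Z_i\sim P$ for $i\le0$, $Z_i\sim Q_0$ for $1\le i\le2r$, and the primed sample is drawn independently from $Q_J$ with $J$ uniform, then
$$\Pr\Big(\max_{|t|\le r}\Psi(\hat f_t)\ge\Psi(\hat f_{2r})+2D\Big)\ge1-4n^{-20}. \tag{9}$$

**Step 3: a family of windows in which the drop can be repeated.** The maximum in (9) may occur on either side of zero. We therefore need a family of windows in which one can both exchange ordinary observations and add noisier ones. It must be small enough for a union bound.

Take three tapes with $n$ cells each. Initially the cells hold independent observations with $X$ uniform and $Y\sim\nu_0$ independent of $X$. Visit the cells cyclically, one per unit of time: all of tape 1, then all of tape 2, then all of tape 3. A *pass* is a traversal of one tape, and a *sweep* is a traversal of all three.

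During sweep $m=0,1,\dots$, toss a coin at each visit. With probability $\delta$, *refresh* the cell with a new observation having $X$ uniform and $Y\sim\nu_m*\mu$ independent of $X$. After $b$ visits, put $m(b)=\lfloor b/(3n)\rfloor$. The cells are then independent, and each response has law $\nu_{m(b)}$ or $\nu_{m(b)+1}$.

Fix $n_1+n_2+n_3=n$ with $|n_k-n/3|\le1$. A *state* is a pair $(\mathbf a,b)$ with $\mathbf a\in\{0,\dots,\lfloor n/2\rfloor\}^3$ and $0\le b\le3nm_0$. Its window $W(\mathbf a,b)$ consists of cells $a_k+1,\dots,a_k+n_k$ of tape $k$, for $k=1,2,3$, after $b$ visits. There are at most $n^5$ states.

Independently of the tapes, draw $J$, the inputs $X_i'$, and errors $\epsilon_i^{(0)}\sim\nu_0$. Obtain $\epsilon_i^{(m+1)}$ from $\epsilon_i^{(m)}$ by adding, with probability $\delta$, an independent draw from $\mu$. Let $\Psi_m$ be $\Psi$ computed with $Y_i'=\Delta_J(X_i')+\epsilon_i^{(m)}$. Define
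$$f_{\mathbf a,b}=\mathcal A(W(\mathbf a,b)),\qquad V(\mathbf a,b)=\Psi_{m(b)}(f_{\mathbf a,b}).$$

The densities $d\nu_{m+1}/d\nu_m$ and $d(\nu_{m+1}*\mu)/d(\nu_m*\mu)$ lie within $2\delta$ of one. A product of at most $2n$ such independent factors has second moment at most $e^{8n\delta^2}\le n$, by the choice of $c$. Hence
$$\text{raising }m\text{ to }m+1\text{ in at most }2n\text{ observations turns a probability }\zeta\text{ into at most }\sqrt{n\zeta}. \tag{10}$$

We claim that the following four properties hold together with probability tending to one.

*(a) Every state satisfies $\|f_{\mathbf a,b}\|^2\le\phi$ and $|V(\mathbf a,b)|\le n\phi+\sqrt n$.*

The first bound follows from (3) and (10). The $\Delta_j$ are orthogonal and $J$ is independent of the tapes, so Bessel's inequality gives
$$\Pr\big(|\langle f_{\mathbf a,b},\Delta_J\rangle|>1/n\big)\le Cn^2/p. \tag{11}$$
Given $f$ and $J$, the mean of $\Psi_m(f)$ is $n\|f\|^2-2n\langle f,\Delta_J\rangle$. When $\|f\|^2\le\phi$, Lemma 7.2(a) bounds its deviation by $o(\sqrt n)$ outside a negligible event.

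*(b) For every state and $m\le m_0$, we have $|\Psi_{m+1}(f_{\mathbf a,b})-\Psi_m(f_{\mathbf a,b})|\le D/2$.*

Given a fitted function with squared norm at most $\phi$, this difference is a sum of independent bounded centered variables with total variance at most $4n\delta\phi=48r\phi$. Bernstein's inequality and (7) apply.

*(c) Each of the first $3m_0$ passes makes at least $2r$ refreshes in every interval of $n_k$ cells of the tape $k$ that it traverses.*

Each count is binomial with mean at least $4r-1$, so failure is negligible.

*(d) Let $(\mathbf a,b)$ be a state with all $a_k\ge r$. Suppose that the next $2r$ refreshes inside its window occur during the pass containing visit $b+1$ and the following pass. Let $k$ be the tape used by neither pass. For $0\le t\le2r$, let $\widetilde W_t$ be the window after $t$ of these refreshes. For $-r\le t<0$, obtain $\widetilde W_t$ from $W(\mathbf a,b)$ by lowering $a_k$ by $|t|$. Then*
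$$\max_{|t|\le r}\Psi_{m(b)}(\mathcal A(\widetilde W_t))\ge\Psi_{m(b)}(\mathcal A(\widetilde W_{2r}))+2D .$$

To prove (d), condition on the coins after time $b$, which are independent of the current contents. The $2r$ refreshed cells are distinct and none is on tape $k$. List the following observations:

1. the $r$ cells just below the interval on tape $k$, in increasing order;
2. the $2r$ cells to be refreshed, in the order of refreshing;
3. the other cells of the window, ending with the top $r$ cells of the interval on tape $k$ in increasing order;
4. the $2r$ new observations, in their order of arrival.

The sets $\widetilde W_{-r},\dots,\widetilde W_{2r}$ are exactly the successive windows of length $n$ in this list. Its entries are independent and have the laws required in (9) for $\nu=\nu_{m(b)}$, except that some use the index $m(b)+1$. By (10), the inequality fails with probability at most $n^{-9}$. A union bound over the states proves (d).

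**Step 4: contradiction.** Fix an outcome satisfying (a)–(d). Consider a state $(\mathbf a,b')$ with all $a_k\ge r$ and $b'\ge2n$. Let $b$ be the largest time such that $(b,b']$ contains $2r$ refreshes inside this window. By (c), these refreshes lie in two consecutive passes, and $b'-b\le2n$.

Property (d) applies at $(\mathbf a,b)$, with $\widetilde W_{2r}=W(\mathbf a,b')$. Its maximizing window belongs to a state $(\mathbf a'',b'')$ with $b\le b''\le b'$ and $a_k-r\le a_k''\le a_k$ for every $k$. Both $m(b')$ and $m(b'')$ are within one of $m(b)$. By (b),
$$V(\mathbf a'',b'')\ge V(\mathbf a,b')+D .$$

Start with all $a_k=\lfloor n/2\rfloor$ and $b'=3nm_0$. Each move uses at most $2n$ units of time and $r$ units of any offset, and $m_0r\le n/12$. So $m_0$ successive moves are possible. Property (a) then gives $m_0D\le2n\phi+2\sqrt n$. On the other hand, the definition of $r$ gives
$$m_0D\ge\frac n{13}\sqrt{\frac{\log n}r}\ge\max\{7n\phi,\ n^{3/4}\}.$$
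These bounds are incompatible for large $n$, which proves (i).

**Proof of (ii).** Let $k=\lfloor\frac12\sqrt{n\log n}\rfloor$. On a window without a change, (3) and the argument for (11) show that
$$\|\hat f\|^2\le\phi\qquad\text{and}\qquad|\langle\hat f,\Delta_J\rangle|\le1/n$$
except with probability $Cn^{2-A}$. By Lemma 7.4 and Cauchy–Schwarz, both bounds hold for all $|t|\le k$ with probability tending to one. Lemma 7.2(a) then gives, uniformly in these times,
$$E(t)=S(t)+O(n^{1/4})=S(t)+o(\sqrt k).$$
By Donsker's theorem, $k^{-1/2}\max_{0\le t\le k}(S(t)-S(0))$ converges in law to a strictly positive variable. In contrast, $\max_{|t|\le r_n}(S(t)-S(0))=O_P(\sqrt{r_n})=o_P(\sqrt k)$, since the drift to the left is negative. So the peak lies outside $[-r_n,r_n]$ with probability tending to one. ∎

### 6.4 Proof of Theorem 4.4

The functions $u_j=\sqrt3\Delta_j$ are orthonormal and have mean zero. Let $w^1,w^2$ be the coefficient vectors of $f_1,f_2$. Put $\gamma=w^2-w^1$ and $\omega=\sqrt{\log n/n}$. On a window, compute
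$$\bar w_j=\mathbb P_nYu_j,\qquad \hat w_j=\operatorname{sign}(\bar w_j)(|\bar w_j|-C_0\omega)_+,\qquad \hat v=\mathbb P_nY^2-|\hat w|^2 .$$
The learner returns
$$\hat f=\Big[z+\sum_j\hat w_ju_j\Big],\qquad z=\frac{\sqrt\phi}{1+e^{\hat v}} .$$
The intercept $z$ is a deliberate error that shrinks when the training data become noisier, as the lower bound suggests it must.

Consider the product of any two of $1,Y,u_1(X),\dots,u_p(X)$. By Lemma 7.2(b), with probability at least $1-n^{-B}$, every sum of such a product over $k$ consecutive observations, with $\log^5n\le k\le n$, is within $C\sqrt{k\log n}$ of its mean. We work on this event.

For large $C_0$, the vector $\hat w$ vanishes outside the supports of $w^1$ and $w^2$. So at most $2s_0$ coordinates matter, and clipping is inactive. With $\theta$ the fraction of training observations after the change,
$$\hat w_t=w^1+\theta\gamma+O(\omega),\qquad \hat v_t=\sigma^2+\theta(1-\theta)M+O(\omega).$$
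This proves the risk bound. It also gives $z_t^2\le z_\tau^2+O(\omega)$ and
$$E(t)=n\sigma^2+nM\psi((t-\tau)/n)+nz_t^2+O(n\omega).$$
Hence $|\hat\tau-\tau|\le Cn\omega=C\sqrt{n\log n}$.

Now let $t=\tau+k$ with $\phi^{-2}\log n\le|k|\le Cn\omega$. Put $d=\sqrt{|k|\log n}$, so that $|k|\omega\le d\le|k|$. Then
$$n(\bar w_t-\bar w_\tau)=k_+\gamma+O(d),\qquad \hat w_t-\hat w_\tau=H(\bar w_t-\bar w_\tau).$$
Here $H$ is diagonal with entries in $[0,1]$, and $H_{jj}=1$ unless $|w_j^1|=O(\omega)$. It follows that
$$n(\hat v_t-\hat v_\tau)=k_+\big(|w^2|^2-|w^1|^2-2w^1\cdot\gamma\big)+O(d)=k_+M+O(d).$$
Since $\hat v$ stays bounded, this gives $n(z_t^2-z_\tau^2)\le-c\phi k_++O(d)$.

Let $L_t(z,w)$ be the test loss at time $t$ of the linear function with coefficients $(z,w)$. Moving the test window gives
$$L_t(z_\tau,\hat w_\tau)-L_\tau(z_\tau,\hat w_\tau)=-k_-M+O(d).$$
The gradient of the quadratic function $L_t$ is $2n(z,w-w^2)+O(n\omega)$ on bounded sets, and the fitted coefficients move by $O(|k|/n)$. Evaluating the gradient at their midpoint gives
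$$L_t(z_t,\hat w_t)-L_t(z_\tau,\hat w_\tau)=n(z_t^2-z_\tau^2)-2k_+\gamma^\top H\gamma+O(d).$$
Adding the two displays yields $E(t)-E(\tau)\le-c\phi|k|+C\sqrt{|k|\log n}$. This is negative when $|k|\ge C'\phi^{-2}\log n$. ∎

## 7. Supplement

### 7.1 $\beta$-Hölder smoothness

As in [12], the class $\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$ consists of compositions $g_q\circ\dots\circ g_0$ with $g_i:[a_i,b_i]^{d_i}\to[a_{i+1},b_{i+1}]^{d_{i+1}}$. Here $[a_0,b_0]=[0,1]$, $|a_i|,|b_i|\le K$ and $d_{q+1}=1$. Each component of $g_i$ depends on at most $t_i$ variables and has $\beta_i$-Hölder norm at most $K$. We set
$$\beta_i^*=\beta_i\prod_{l>i}\min(\beta_l,1),\qquad \alpha=\max_i\,t_i/\beta_i^* .$$

### 7.2 Neural network function space

Fix $L=\lceil C_L\log n\rceil$, with $C_L$ large enough for Lemma 7.1. The class $\mathcal F_s$ consists of the maps
$$x\mapsto\Theta_L\sigma_{v_L}\Theta_{L-1}\cdots\sigma_{v_1}\Theta_0x,\qquad \sigma_v(y)=(y-v)_+ .$$
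Widths are arbitrary, all parameters lie in $[-1,1]$, and at most $s$ of them are nonzero. Thus $\mathcal F_0=\{0\}$. Placing two networks side by side shows that
$$g\in\mathcal F_s,\quad u\in\mathcal F_k,\quad|\eta|,|\eta'|\le1\quad\Longrightarrow\quad\eta'g+\eta u\in\mathcal F_{s+k}. \tag{12}$$

### 7.3 Lemmas

**Lemma 7.1 ([12]).** (a) For $f\in\mathcal G$ and $1\le m\le n$, there is $g\in\mathcal F_{Cm\log n}$ with $\|g-f\|_\infty\le Cm^{-1/\alpha}$.

(b) For $s\le n$ and $p\le n^\kappa$, the class $\mathcal F_s$ has an $n^{-2}$-net in supremum norm of log cardinality at most $C(s+1)\log^2n$.

Part (a) is Theorem 5 and Lemma 3 of [12], combined as in the proof of Theorem 1 there. Its constant does not depend on $p$, because each component of $g_0$ reads at most $t_0$ inputs. Part (b) is Lemma 5 of [12], after unused units are removed.

**Lemma 7.2.** Let $\xi_1,\dots,\xi_k$, with $k\le2n$, be functions of independent pairs $(X_i,\epsilon_i)$ satisfying Assumption 3.1. Put $\Sigma=\sum_i(\xi_i-\mathbb E\xi_i)$.

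(a) If $|\xi_i|\le C|u(X_i)|(1+|\epsilon_i|)$ and $\|u\|_\infty\le C$, then $|\Sigma|\le C'(\|u\|\sqrt{kx}+x)$ with probability at least $1-2e^{-x}$.

(b) If $|\xi_i|\le C(1+\epsilon_i^2)$, then $|\Sigma|\le C'(\sqrt{k\log n}+\log^3n)$ with high probability.

*Proof.* In (a), $\mathbb E|\xi_i|^l\le l!\,(C'')^l\|u\|^2$ for $l\ge2$, so Bernstein's inequality applies. For (b), truncate at $|\epsilon_i|\le C''\log n$ and apply its version for bounded variables. The truncation probability and the change in the means are polynomially small, with an exponent that grows with $C''$. ∎

**Lemma 7.3.** Fix a window and deterministic functions $f^\circ,h$ bounded by a constant. With high probability, for all $s\le n$ and $f=[g]$ with $g\in\mathcal F_s$, each of the functions
$$\xi=(Y-f)^2-(Y-f^\circ)^2,\qquad \xi=(f-f^\circ)^2,\qquad \xi=(f-f^\circ)h$$
satisfies
$$|(\mathbb P_n-\bar{\mathbb P})\xi|\le\frac{C}{\sqrt{\log n}}\big\{\|f-f^\circ\|^2+\lambda(s+1)\big\}.$$

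*Proof.* Apply Lemma 7.2(a) on the net of Lemma 7.1(b), with $u=f-f^\circ$ and $x=C(s+1)\log^2n$. Since $x/n=C\lambda(s+1)/\log n$, the inequality $2ab\le a^2+b^2$ gives the bound on the net. Passing to the whole class costs $O(n^{-2}\log n)$. ∎

**Lemma 7.4.** Suppose that $dQ/dP\le e$, $n'\ge n/2$ and $k\le\frac12\sqrt{n\log n}$. Consider an unordered sample of $k$ draws from $Q$ and $n'-k$ draws from $P$, all independent. Its density $\Lambda$ relative to an unordered sample of $n'$ draws from $P$ satisfies $\mathbb E\Lambda^2\le n$.

*Proof.* The density is the average of $\prod_{i\in I}(dQ/dP)(Z_i)$ over all sets $I$ of size $k$. For independent uniform sets $I,I'$,
$$\mathbb E\Lambda^2\le\mathbb Ee^{|I\cap I'|}\le\{1+(e-1)k/n'\}^k\le e^{2k^2/n'}\le n .$$
The second inequality is the comparison of sampling without and with replacement in [13, Theorem 4]. ∎

**Lemma 7.5.** Let $P,Q_0,\dots,Q_p$ be as in Section 6.3, and let $k\le\frac12\sqrt{n\log n}$. Let $\Gamma=(\Gamma_t(W_t))_{|t|\le k}$, where each $\Gamma_t$ is symmetric and $\Gamma$ has at most $e^H$ possible values, with $H\ge1$. Denote by $\mathcal L_j$ its law when the observations are independent, with $Z_i\sim P$ for $i\le0$ and $Z_i\sim Q_j$ for $i\ge1$. Then
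$$\frac1p\sum_{j=1}^p\operatorname{TV}(\mathcal L_j,\mathcal L_0)\le Ck\sqrt{nH/p}.$$

*Proof.* First consider a function $\chi$ of one observation with at most $e^H$ values. Let $d_j$ be the total variation distance between its laws under $Q_j$ and $Q_0$. Under $Q_0$, given $Y$, the variables
$$\xi_j=\frac{dQ_j}{dQ_0}-1=\frac{\nu(Y-\Delta_j(X))}{(\nu*\mu)(Y)}-1$$
are independent, centered, and bounded by $e^2$. So $a\cdot\xi$ is sub-Gaussian with an absolute constant for every unit vector $a$.

Put $v=\mathbb E(\xi\mid\chi)$, and let $a(\chi)$ be a unit vector in the direction of $v$. Since $2d_j=\mathbb E|v_j|$,
$$2\Big(\sum_jd_j^2\Big)^{1/2}\le\mathbb E|v|=\mathbb E\,a(\chi)\cdot\xi\le\mathbb E\max_y\,a(y)\cdot\xi\le C\sqrt H. \tag{13}$$

Now interpolate between $\mathcal L_0$ and $\mathcal L_j$. In the $i$th intermediate law, $Z_1,\dots,Z_i$ have law $Q_j$ and $Z_{i+1},\dots,Z_k$ have law $Q_0$. To compare laws $i-1$ and $i$, condition on all observations except $Z_i$.

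The entries of $\Gamma$ with $t<i$ are then fixed. By symmetry, the remaining entries form a function $\chi_U(Z_i)$, where $U$ consists of
$$(Z_{-n+1},\dots,Z_{-n+k}),\qquad(Z_{i+1},\dots,Z_k),\qquad\text{and the unordered set }\{Z_{-n+k+1},\dots,Z_{i-1}\}.$$
The distance between the two intermediate laws is at most the mean of $d_j(U)$, and (13) holds for every value of $U$.

Only the unordered part of $U$ has a law depending on $j$. Take as reference the law of $U$ in which this part is drawn entirely from $P$. The reference law does not depend on $j$, and by Lemma 7.4 the density $\Lambda_j$ relative to it has second moment at most $n$. With expectations under the reference law,
$$\frac1p\sum_j\mathbb E[\Lambda_jd_j(U)]\le\sqrt n\,\Big(\frac1p\,\mathbb E\sum_jd_j(U)^2\Big)^{1/2}\le C\sqrt{nH/p}.$$
Summing over $i=1,\dots,k$ completes the proof. ∎
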